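# On the worst-case number of iterations of local search for the generalized graph coloring problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized graph coloring problem asks for a $k$-coloring of an edge-weighted graph in which the edges inside the color classes have minimum total weight. On $n$ vertices, iterative improvement stops within $k^n$ iterations, because there are only $k^n$ colorings. We show that the base of this bound cannot be lowered. For every fixed $k\ge2$, there are graphs with positive weights of $O(n)$ bits, and starting solutions, from which the only improving sequence of flips has length $k^{n-O(\sqrt n\log^3 n)}$. The same worst-case bound holds for variable-depth search. For every fixed $m$, it also holds when up to $m$ vertices are flipped at a time, however the improving neighbors are chosen. In particular, local search for max cut may need $2^{n-o(n)}$ iterations.

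*Keywords:* Graph coloring; Max cut; Local search; Worst-case analysis

## 1. Introduction

Suppose that the $n$ vertices of a graph with integer edge weights are to be colored with $k$ colors, and that an edge costs its weight if its ends receive the same color. Finding a cheapest coloring is the *generalized graph coloring problem* (GGCP), which goes back to Carlson and Nemhauser [1]. It ranks the colorings in the same way as max $k$-cut, and for $k=2$ in the same way as max cut.

*Iterative improvement* replaces the current coloring by a cheaper neighbor for as long as there is one. Schäffer and Yannakakis [13] proved that this may take exponentially many iterations, for every rule of choosing neighbors, when a neighbor is obtained by flipping one vertex. Vredeveld and Lenstra [15] studied this neighborhood, FLIP, together with two stronger ones, $m$-FLIP and VD-FLIP. They gave a chain of $K$ modules on which best improvement flips one vertex $2^K$ times. They also pointed out that their reductions do not carry the exponential bound over to the stronger neighborhoods.

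Other explicit examples for single flips are due to Haken and Luby [6] for best improvement, and to Monien and Tscheuschner [10], Papp [12], and Michel and Scott [9] for all rules. The last of these needs $\Omega(3^{n/8})$ iterations. Recent work has concentrated on making such examples structurally simple [2, 7]. These constructions spend several vertices on each doubling or tripling of the number of iterations, so the base of the exponential stays well below 2. Searches through all $2^n$ vertices of the cube are known for polynomials of degree linear in $n$ [3]. We know of no earlier example that reaches base 2 for max cut.

In this note we determine the base for all three neighborhoods and every fixed $k\ge2$. It is $k$, as for complete enumeration. From a suitable starting solution on a suitable graph with positive weights, FLIP and VD-FLIP need $k^{n-O(\sqrt n\log^3n)}$ iterations. For $m\le n^{1/7}$, the corresponding bound for $m$-FLIP is $k^{n-O(\sqrt n(m\log n)^3)}$, under every rule.

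Almost all vertices of our graphs are digits of a counter, one vertex per digit. The other $o(n)$ vertices execute a program that operates the counter, and they maintain checksums that prevent it from skipping ahead. Using a counter to drive a computation in a symmetric network is an idea of Orponen [11]; Šíma et al. [14] did this at the price of a constant factor in size. Kaznatcheev and Volgering [7] use control variables to make a long improving sequence the only one. Our task is to do both with a sublinear number of extra vertices.

## 2. Neighborhoods

We use the neighborhoods of [15]. To *flip* a vertex is to change its color. The FLIP neighbors of a coloring differ from it in one vertex, and its $m$-FLIP neighbors in at most $m$ vertices.

VD-FLIP is a variable-depth search in the manner of Kernighan and Lin [8]. A *pass* consists of $n$ flips. Each is a cheapest flip, possibly a worsening one, of a vertex that has not yet been flipped in the pass. The neighbor is a cheapest of the $n$ colorings so obtained, and one pass counts as one iteration. Our result does not depend on how ties are broken.

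Throughout, $k\ge 2$ is fixed, the colors are $0,\dots,k-1$, and hidden constants depend on $k$ only. Logarithms are to base 2, and $[E]$ is 1 if $E$ holds and 0 otherwise.

## 3. A small program may count through a large memory

We work with $N$ *cells* and a number of binary variables. Cell $i$ holds a color $x_i$, and the vector $x$ is the *memory*. For a set $A$ of cells, $\nu_A(x)\in\mathbb Z^k$ lists how many cells of $A$ have each color. We write $\nu(x)$ if $A$ consists of all cells. With $e_0,\dots,e_{k-1}$ the unit vectors, put
$$\delta_a=e_a-e_0,\qquad \xi_{ia}=[x_i=a]-[x_i=0]\qquad(a=1,\dots,k-1).$$
Every binary variable has a *type* in $\{1,\dots,k-1\}$, which is 1 unless stated otherwise. A function is *admissible* if it is an integer combination of terms
$$1,\quad z,\quad zz',\quad [x_i=a],\quad [x_i=x_j],\quad z\,\xi_{ia}\ \text{ with $z$ of type $a$},\tag{1}$$
where $z,z'$ are binary variables. In Section 5 we express such functions by edge weights.

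For $\eta\in\mathbb Z^k$ with coordinate sum 0, let
$$\psi(\eta)=\|\eta\|^2+2\eta_0=\eta_0(\eta_0+1)+\sum_{a\ge1}\eta_a(\eta_a-1).$$
This is nonnegative, and it vanishes exactly at $0,\delta_1,\dots,\delta_{k-1}$. For integer vectors with equal coordinate sums, let $\Psi(\nu;Z,Z')=\psi(Z-\nu)+\psi(\nu-Z')$. It follows that
$$\text{if } Z-Z'\in\{0,\delta_1,\dots,\delta_{k-1}\},\text{ then }\ \Psi(\nu;Z,Z')=0\iff \nu\in\{Z,Z'\}.\tag{2}$$
Suppose that each of $Z,Z'$ is a constant vector plus a sum of terms $z\delta_a$ with $z$ of type $a$. Then $\Psi(\nu_A(x);Z,Z')$ is admissible, since $\|\nu_A\|^2=\sum_{i,j\in A}[x_i=x_j]$ and $\langle\nu_A,\delta_a\rangle=\sum_{i\in A}\xi_{ia}$.

A *program* acts on the memory and on a vector $y$ of binary variables, called *bits*. It is given by a flowchart with three kinds of instructions:

- an *assignment* $u:=\beta$ of a constant $\beta\in\{0,1\}$ to a bit $u$, with one successor;
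- a *test* $\ell\ge0$, with two successors, where $\ell$ is an integer affine function of the bits and of the $\xi_{ia}$ for a single $a$, the type of the test;
- a *halt*.

Some bits are *drive bits*. When a drive bit of type $a$ changes from 0 to 1, one cell changes from color 0 to $a$. When it changes from 1 to 0, one cell changes from $a$ to 0. The memory changes at no other time. The instruction does not name the cell: we specify it as part of the *run*, and property (b) below will leave the search no alternative. The pairs $(x,y)$ that occur in a run are its *configurations*. They all satisfy
$$\nu(x)=\nu^0+\sum_{u\text{ drive bit}}u\,\delta_{\operatorname{type}(u)}\tag{3}$$
for one constant vector $\nu^0$.

**Lemma 1.** *Let $m\ge1$, let $b$ be a positive multiple of $k$, and put $N=b^2$ and $s=m^2b\log^2b$. There are a program with $N$ cells and $O(s)$ bits and instructions, a halting run of at least $k^{N-O(s\log b)}$ steps, and admissible functions $Q$ and $\Pi$ that do not involve the drive bits, with the following properties.*

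*(a) $Q\ge0$ everywhere, and $Q=0$ throughout the run.*

*(b) Let $(x,y)$ be a configuration of the run. If $x'$ differs from $x$ in at most $m+1$ cells, $\nu(x')=\nu(x)$, and $Q(x',y)=0$, then $x'=x$.*

*(c) $\Pi$ never increases during the run. Every directed cycle of the flowchart contains a paying assignment, that is, an assignment to a non-drive bit that decreases $\Pi$ whenever it is executed.*

*(d) Every executed assignment changes its bit.*

*The coefficients of $Q$, $\Pi$ and the tests have $O(N+s)$ binary digits.*

**Proof.** *The set to be counted.* Number the cells $0,\dots,N-1$. By Chebyshev's estimate, there is a $q=O(m\log b)$ such that the product of the primes up to $q$ exceeds $N^{m+1}$. Let $\mathcal A$ be the family of residue classes of cells modulo these primes, as in [4]. Then $|\mathcal A|\le q^2=O(s/b)$. The family has the following *separation property*: given a cell $i$ and at most $m+1$ other cells, some $A\in\mathcal A$ contains $i$ and none of the others. Indeed, one of the primes does not divide the product of their differences from $i$.

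For $r=0,\dots,b-1$, let *row* $r$ be $R_r=\{rb,\dots,rb+b-1\}$. At least $k^b/(b+1)^k$ contents of this row use every color equally often. Group them by the value of $(\nu_{A\cap R_r})_{A\in\mathcal A}$. Let $D_r$ be a largest group, with ties broken lexicographically. This is the usual pigeonhole construction of a code from checksums; compare [5]. The set $D=D_0\times\dots\times D_{b-1}$ satisfies
$$|D|\ge k^N(b+1)^{-kb(|\mathcal A|+1)}=k^{N-O(s\log b)},$$
and each $\nu_A$ has a constant value $\nu_A^*$ on $D$.

The run visits all of $D$ in decreasing order of $X(x)=\sum_ik^ix_i$. Order each $D_r$ in the same way. The member $x^{\rm new}$ that follows $x$ is obtained by finding the lowest row $r$ that is not minimal in $D_r$, replacing it by the next smaller member of $D_r$, and making all lower rows maximal. We rewrite one row at a time, so the memory always agrees with a member of $D$ outside one row. A cell is rewritten by at most two *recolorings*, first to 0 and then from 0.

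*The function $Q$.* For every $A\in\mathcal A$ and $a\ge1$, take two groups $U_{Aa},U'_{Aa}$ of $2b$ bits of type $a$. Also take a group of $2b$ drive bits of each type. Initially each group contains $b$ ones. Writing $\#U$ for the number of ones in $U$, put
$$Z_A=\nu_A^*+\sum_a(\#U_{Aa}-b)\delta_a,\qquad Z'_A=\nu_A^*+\sum_a(\#U'_{Aa}-b)\delta_a,$$
$$Q=\sum_{A\in\mathcal A}\Psi(\nu_A(x);Z_A,Z'_A).$$
Between recolorings we keep $Z_A=Z'_A=\nu_A(x)$. To recolor cell $i$ from 0 to $a$, first raise one bit of $U_{Aa}$ for every $A\ni i$. Then raise a drive bit of type $a$, which changes $x_i$. Finally, raise one bit of $U'_{Aa}$ for every $A\ni i$. To recolor from $a$ to 0, lower bits in the reverse order. The groups are large enough, since no color count deviates by more than $b$ from its value on $D$. Now (a) follows from (2).

In every configuration there is a cell $i$ such that $Z_A=Z'_A=\nu_A(x)$ for all $A\not\ni i$. If $x'$ is as in (b), then (2) gives $\nu_A(x')=\nu_A(x)$ for these $A$. Suppose that $x'_j\ne x_j$ for some $j\ne i$. By separation, some $A$ contains $j$ and avoids both $i$ and all other changed cells. Then $\nu_A(x')\ne\nu_A(x)$, a contradiction. So only cell $i$ can differ, and $\nu(x')=\nu(x)$ excludes this too. This proves (b).

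*A first potential.* A *description* consists of $kb$ indicator bits for the content of one row, and one further bit. For a given $r$, it describes rows $0,\dots,r$: row $r$ has the given content, and the lower rows are all minimal or all maximal, according to the further bit. The program keeps two descriptions $J,J'$. Let
$$X_{ra}(x)=(2a-k+1)\sum_{i<(r+1)b}k^i\xi_{ia},\qquad X_r=\sum_{a\ge1}X_{ra}.$$
Since $\sum_{a\ge1}(2a-k+1)\xi_{ia}=2x_i-k+1$, the difference $2X-X_r$ does not depend on rows $0,\dots,r$. The value of $X_{ra}$ on the rows described by $J$ is an integer affine function of the bits of $J$. Fix such a function $X_{ra}(J)$, and let $X_r(J)=\sum_aX_{ra}(J)$. With new bits $\gamma_r$ and $\sigma_{ra}$, the latter of type $a$, define the admissible function
$$\Pi_0=2X(x)+\sum_{r,a}\sigma_{ra}\bigl(X_{ra}(J)-X_{ra}(x)\bigr)+\sum_r\gamma_r\bigl(X_r(J')-X_r(J)+1\bigr).$$
A *round* starts with $x\in D$ and all $\sigma_{ra},\gamma_r$ equal to 0. It proceeds as follows.

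1. Halt if $x$ is the least member of $D$. Otherwise find $r$, let $J$ describe rows $0,\dots,r$ of $x$, and let $J'$ describe those of $x^{\rm new}$.
2. Set $\sigma_{ra}:=1$ for all $a$.
3. Set $\gamma_r:=1$.
4. Rewrite rows $0,\dots,r$, and copy $J'$ into $J$.
5. Set $\gamma_r:=0$.
6. Set $\sigma_{ra}:=0$ for all $a$.

In step 1, $\Pi_0=2X(x)$ is constant. In steps 2 and 6, the changing bits multiply zero. Step 3 changes $\Pi_0$ by $2X(x^{\rm new})-2X(x)+1\le-1$. During step 4 we have $\Pi_0=2X(x)-X_r(x)+X_r(J')+1$, which is constant. Step 5 changes $\Pi_0$ by $-1$. Hence $\Pi_0$ decreases whenever $\varepsilon=\sum_r\gamma_r\in\{0,1\}$ changes, and it is constant otherwise.

*The size of the program.* To read the memory we use a binary register $W$ of $2b$ bits and, for each pair $(r,a)$, the single test
$$\sum_{j<b}4^j(\xi_{rb+j,a}+1)-W\ge0.$$
Binary search on $W$ determines the sum, and hence the cells of color $a$ in row $r$. Whatever the program needs to know about $D_r$ it finds by exhaustive search, with $O(s)$ bits of workspace.

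The rounds can therefore be carried out by a Turing machine that depends only on $k$ and has a tape of $O(s)$ bits, initially holding $b$ and $q$. The machine calls operations by number from a list of length $O(s)$. The list consists of the above tests, and a test and two assignments for each bit introduced so far. A flowchart for this machine needs $O(1)$ instructions for each pair of a state and a head position, and a decision tree of size $O(s)$ for the calls.

*Making every cycle pay.* A *phase* is a maximal part of the run in which $\varepsilon$ is constant. It contains at most $2N$ recolorings. While the memory is unchanged, the pair consisting of the current instruction and $y$ cannot repeat, because the run halts. So there is an $L=O(s)$ such that every phase has fewer than $2^L-1$ steps.

Add $L$-bit registers $C_0,C_1,C$, initially equal to $2^L-1$, and bits $\theta_0,\theta_1$, initially 0. Put
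$$\Pi=2^L\Pi_0+(1-\varepsilon)C_0+\varepsilon C_1+\theta_0(C-C_0)+\theta_1(C-C_1).$$
Before each instruction, call one common subroutine, which branches on $\varepsilon$ and performs
$$C:=C_\varepsilon-1;\qquad\theta_\varepsilon:=1;\qquad C_\varepsilon:=C;\qquad\theta_\varepsilon:=0;\qquad C_{1-\varepsilon}:=2^L-1.$$
The subroutine has an acyclic flowchart of size $O(s)$. Each caller raises a private bit, and the subroutine returns by searching for this bit and lowering it. The total size remains $O(s)$.

Every phase starts with $C_\varepsilon=2^L-1$, so this register never runs out. The assignment $\theta_\varepsilon:=1$ decreases $\Pi$ by 1, and the rest of the subroutine leaves $\Pi$ unchanged. When $\varepsilon$ changes, $2^L\Pi_0$ falls by at least $2^L$ and the other terms rise by less. Every cycle passes through the subroutine, and hence through $\theta_0:=1$ or $\theta_1:=1$. This proves (c).

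These two assignments always change their bits. Precede every other assignment by a test that skips it if the bit already has the required value. This gives (d) and preserves (a)–(c). The bound on the coefficients can be read off the formulas. $\square$

## 4. Descent may be forced to follow a program

We now turn the program of Lemma 1 into two admissible functions, a penalty $P\ge0$ and an objective $g$. Descent on $g$ among the zeros of $P$ will have to reproduce the run.

Put an idle node, called a *collector*, in front of each instruction to receive its incoming arcs. Then subdivide every arc by a further idle node. The underlying undirected graph is simple and bipartite, and no two instructions are adjacent. Every assignment $v$ has one predecessor $v^-$ and one successor $v^+$. The run becomes a walk $v_0,\dots,v_T$ from a collector to a halt, where $T\ge k^{N-O(s\log b)}$. Any four consecutive nodes of this walk are distinct.

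Let $\mu=2m+2$. Replace each bit $u$ by a *chain* of binary variables $u^1,\dots,u^\mu$ of the same type. For a drive bit, omit $u^3$; a cell will take its place. Give each node $v$ a chain $p_v^1,\dots,p_v^\mu$. The chain of an assignment has the type of the assigned bit, and the chain of a successor of a test has the type of the test. In $Q$, $\Pi$ and the tests, we substitute $u^1$ for $u$.

A *state* gives values to all these variables and to the cells. Its *data* are the cells and the bit chains. We want each of the following expressions to lie in $\{0,1\}$:

- (C1) $z-z'$, where $z'$ is the variable following $z$ in a chain;
- (C2) $p_v^1+p_w^1$, for distinct nonadjacent nodes $v,w$;
- (C3) $\sum_vp_v^\mu-1$;
- (C4) $\bigl(\sum_{v\text{ assigns to }u}p_v^\mu\bigr)-u^1+u^\mu$, for each bit $u$;
- (C5) $p^1_{v^-}+[u^j=\beta]$ and $p^1_{v^+}+[u^j\ne\beta]$, for each assignment $v$, say $u:=\beta$, and each variable $u^j$.

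Let $Z^{(j)}$ be the right-hand side of (3) with $u^j$ in place of $u$. With $\lambda$ ranging over the expressions (C1)–(C5), define
$$P=\sum_\lambda\lambda(\lambda-1)+Q+\Psi\bigl(\nu(x);Z^{(2)},Z^{(4)}\bigr).$$
We call the last term the *gate*. All terms are admissible and nonnegative. A state is *feasible* if $P=0$.

In a feasible state each chain consists of ones followed by zeros. Its *level* is its number of ones, and it is *empty*, *full* or *partial* in the obvious sense. We apply these words to nodes as well. By (C2) and (C3), some node is full and at most one other node, a neighbor of it, is nonempty. By (C4) and (C5),
$$\text{the chain of }u\text{ is partial only if the sole nonempty node is an assignment to }u.\tag{4}$$

Chains will be filled in order of increasing superscript and emptied in the reverse order. *Stage* $t$ starts with $v_{t-1}$ and $v_t$ full and all other nodes empty. Its initial data represent the configuration before $v_t$, with full chains for ones and empty chains for zeros. The stage changes one coordinate at a time, in three parts.

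1. Empty $v_{t-1}$.
2. If $v_t$ is an assignment, fill or empty the chain of its bit. For a drive bit, recolor the cell prescribed by the run when it is the turn of the missing $u^3$.
3. Fill $v_{t+1}$.

Stage 0 starts with $v_0$ alone and has no first part. Stage $T$ has no third part. Together the stages form a sequence of states, which we call the *path*. These states are feasible: (C1)–(C4) are immediate, (C5) follows from Lemma 1(d), $Q=0$ from Lemma 1(a), and the gate vanishes by (2) and (3).

We next define $g$. If $v$ is the successor of a test $\ell\ge0$, let $\ell_v=2\ell+1$ on the true branch and $\ell_v=-2\ell-1$ on the false branch. For all other nodes let $\ell_v=1$. If $v$ is an assignment $u:=\beta$ with $u$ of type $a$, let $h_v=(1-2\beta)(\#u+\sum_i\xi_{ia})$, where $\#$ again counts ones. For all other nodes let $h_v=0$.

Splitting each paying assignment into an entry and an exit, with no arc between them, makes the flowchart acyclic. Hence there are integers $\varphi_v^{\rm in},\varphi_v^{\rm out}$ of size $O(s)$, equal unless $v$ is paying, such that $\varphi_v^{\rm out}>\varphi_w^{\rm in}$ for each arc $(v,w)$. For a paying assignment $u:=\beta$, put $\Phi_v=\varphi_v^{\rm in}+(\varphi_v^{\rm out}-\varphi_v^{\rm in})[u^1=\beta]$. For other nodes put $\Phi_v=\varphi_v^{\rm in}$. With $(v,w)$ ranging over the arcs, let
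$$g_1=\sum_v\bigl(p_v^\mu h_v-\ell_v\,\#p_v\bigr),\qquad g_2=\sum_{(v,w)}p_w^\mu\,\#p_v,$$
$$g_3=2\sum_v\Phi_vp_v^\mu-\sum_{(v,w)}(\varphi_v^{\rm out}+\varphi_w^{\rm in})\,p_v^\mu p_w^\mu .$$
These functions are admissible by our choice of types. Finally, let
$$g=g_1+K_2g_2+K_3g_3+K_4\Pi,$$
where each $K_j$ is one more than twice the largest absolute value of the sum of the preceding terms. Thus $g$ orders the states lexicographically by $(\Pi,g_3,g_2,g_1)$.

A neighbor of $v_t$ other than $v_{t-1}$ and $v_{t+1}$ is *wrong* at stage $t$. Only collectors and tests have wrong neighbors, so in such a stage the data do not change.

**Lemma 2.** *The function $g$ decreases at every step of the path. If $v_t$ is full, the data are those of stage $t$, and all other nodes except a wrong neighbor $w$ are empty, then $g$ increases strictly as the level of $w$ goes from $0$ to $\mu-1$.*

**Proof.** Consider stage $t$ and write $v=v_t$. Parts 1 and 3 do not change $\Pi$.

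The first step of part 1 lowers $g_3$ from $\varphi^{\rm out}_{v_{t-1}}+\varphi_v^{\rm in}$ to $2\varphi_v^{\rm in}$. The remaining steps of part 1 keep $g_3$ fixed and lower $g_2=\#p_{v_{t-1}}$.

In part 2, $\Pi$ does not increase and $g_2=0$. The value of $g_3$ changes only when $u^1$ changes in a paying assignment, and at that step $\Pi$ decreases. Every step lowers $g_1=h_v-\mu$. This includes a recoloring, which changes $\sum_i\xi_{ia}$ by $2$ if $\beta=1$ and by $-2$ if $\beta=0$.

In part 3, every step but the last keeps $g_3$ and $g_2$ fixed and changes $g_1$ by $-\ell_{v_{t+1}}<0$. The last step lowers $g_3$ from $2\varphi_v^{\rm out}$ to $\varphi_v^{\rm out}+\varphi^{\rm in}_{v_{t+1}}$.

A wrong neighbor $w$ that is not full affects neither $\Pi$ nor $g_3$. If $w$ is a predecessor of $v$, raising its level raises $g_2$. If it is a successor, then $\ell_w<0$, so raising its level keeps $g_2$ fixed and raises $g_1$. $\square$

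A *side state* of stage $t$ is a feasible state as in the second sentence of Lemma 2 in which $w$ has a level between 1 and $m$. Lowering this level preserves feasibility. Let $S_t$ consist of the states of stage $t$, including its first and last, and its side states. Put $S_{-1}=S_{T+1}=\emptyset$.

**Lemma 3.** *Let $\omega\in S_t$, and let $\omega'$ be a feasible state that differs from $\omega$ in at most $m$ coordinates.*

*(a) If $g(\omega')<g(\omega)$, then $\omega'\in S_{t-1}\cup S_t\cup S_{t+1}$.*

*(b) Suppose that $\omega$ is on the path and $\omega'$ differs from it in one coordinate. Then either $\omega'$ immediately precedes or follows $\omega$ on the path, or $\omega$ has only one nonempty node and $g(\omega')>g(\omega)$.*

**Proof.** Node $v_t$ is full in $\omega$, so it is nonempty in $\omega'$. By (4), the chain of a bit that is not assigned by $v_t$ is empty or full in both states. It has more than $m$ variables, so it is the same in both. Let $x'$ be the memory of $\omega'$.

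If $v_t$ is not an assignment, the gate fixes $\nu(x')$, and Lemma 1(b) shows that the memory is unchanged too.

Suppose that $v_t$ assigns to $u$, and let $(x^-,y^-)$ and $(x^+,y^+)$ be the configurations before and after it. Then $x'$ differs from each of $x^-,x^+$ in at most $m+1$ cells. There are two cases.

- If $u$ is not a drive bit, the gate gives $\nu(x')=\nu(x^-)$, and the first variables of the bit chains form $y^-$ or $y^+$. Lemma 1(b) yields $x'=x^-=x^+$.
- If $u$ is a drive bit, then $Q(x',y^-)=Q(x',y^+)=0$. The gate gives $\nu(x')\in\{\nu(x^-),\nu(x^+)\}$, and it determines which of the two holds unless $u^2\ne u^4$. Lemma 1(b) yields $x'=x^-$ or $x'=x^+$ accordingly.

In either case the data of $\omega'$ occur in part 2 of stage $t$. By (C5), they are its initial data if $v_{t-1}$ is nonempty in $\omega'$, and its final data if $v_{t+1}$ is nonempty.

Consequently, if no wrong neighbor is nonempty in $\omega'$, then $\omega'$ is a state of stage $t-1$, $t$ or $t+1$. Suppose that a wrong neighbor $w$ is nonempty in $\omega'$. Its level is at most $m$ in $\omega$, and so at most $2m<\mu$ in $\omega'$. Hence $v_t$ is full in $\omega'$. If $w$ is empty in $\omega$, its level in $\omega'$ is at most $m$. Otherwise the two states differ only in the level of $w$, and Lemma 2 shows that $g(\omega')<g(\omega)$ requires a lower level. This proves (a).

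For (b), suppose first that two nodes are nonempty in $\omega$. By (4) and the gate, no single coordinate of the data can change. No third node can become nonempty, and one of the two must remain full. This leaves exactly the two moves along the path.

Suppose now that $v_t$ is the only nonempty node. A change of the data leads to another state of part 2, as shown above. This state is next to $\omega$ on the path, because the steps of part 2 change distinct coordinates. Raising $v_{t-1}$ or $v_{t+1}$ to level 1 is also a move along the path, by (C5) if $v_t$ is an assignment. Raising a wrong neighbor increases $g$. $\square$

## 5. Local optima may be far away

It remains to express $P$ and $g$ by positive edge weights, and to keep a variable-depth pass from finding a shortcut.

Let $n\equiv1\pmod k$ be sufficiently large and let $1\le m\le n^{1/7}$. Let $b$ be the largest multiple of $k$ with $b\le\sqrt n-\kappa m^3\log^2n$, where $\kappa$ is a large constant. Then
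$$\kappa\sqrt n\,m^3\log^2n\le n-N=O(\sqrt n\,m^3\log^2n).$$
The construction of Section 4 has $O(ms)=O(\sqrt n\,m^3\log^2 n)$ binary variables, with a constant independent of $\kappa$, and
$$T\ge k^{N-O(s\log b)}\ge k^{\,n-O(\sqrt n(m\log n)^3)}.\tag{5}$$

For each $a\ge1$, add two binary variables $\tau_a^1,\tau_a^2$ of type $a$, called *traps*. Let $\Gamma=\max|g|$ and $B=2\Gamma+1$, and define
$$F=g+B\sum_a(\tau_a^1+\tau_a^2)+2BP.$$
States of Section 4 are understood to have all traps 0.

The graph has a vertex for each cell and each binary variable. The vertex of cell $i$ has color $x_i$. The vertex of a variable of type $a$ has color 0 or $a$. Color $a$ stands for the value 1 if the superscript of the variable is odd, and for the value 0 if it is even.

The remaining vertices are *anchors*. They form $k$ groups, and group $a$ has color $a$. The starting coloring $c_0$ represents the first state of stage 1. We choose the group sizes so that, in $c_0$, color 0 occurs $(n-1)/k+1$ times and every other color $(n-1)/k$ times. The cells use all colors equally often in $c_0$. So, if $\kappa$ is large enough, every group has more than $m$ vertices.

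Call a coloring *regular* if it follows these conventions and is *balanced*, that is, its class sizes differ by at most one. We place weights in three layers, adding weights that fall on the same edge.

The first layer expresses $F$. For a variable $z$ of type $a$, let $\tilde z\in\{z,1-z\}$ indicate that its vertex has color $a$. In a regular coloring, the indicator that an edge is monochromatic is as follows.

| Ends of the edge | Indicator |
|---|---|
| cell $i$, anchor of group $a$ | $[x_i=a]$ |
| cells $i$ and $j$ | $[x_i=x_j]$ |
| $z$ of type $a$, anchor of group $a$ | $\tilde z$ |
| $z$ of type $a$, cell $i$ | $\tilde z\xi_{ia}+[x_i=0]$ |
| $z,z'$ of different types | $1-\tilde z-\tilde z'+\tilde z\tilde z'$ |
| $z,z'$ of the same type | $1-\tilde z-\tilde z'+2\tilde z\tilde z'$ |

Comparing with (1), we find integer weights whose cost on regular colorings is $2F$ plus a constant.

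The second layer adds a weight $M_1$ to every pair of vertices. It adds a further $M_1$ between each variable of type $a$ and one anchor of each group other than 0 and $a$. The third layer adds a weight $M_2$ between any two anchors of different groups. Each of $M_1,M_2$ is one more than twice the total absolute weight of the earlier layers.

We obtain a complete graph with positive integer weights. They have $O(n)$ bits, because $s=O(n)$ and we have rescaled only a constant number of times. The number of monochromatic pairs is smallest exactly for the balanced colorings. Therefore the second and third layers are both at their minimum exactly on the regular colorings and their images under permutations of the colors. Thus
$$\text{a coloring that is not regular up to a permutation of the colors costs more than every regular one.}\tag{6}$$

**Lemma 4.** *Every state in $S_0\cup\dots\cup S_T$ is represented by a regular coloring. Every cheaper $m$-FLIP neighbor of such a coloring is regular, has all traps 0, and represents a feasible state with a smaller value of $g$.*

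**Proof.** Filling or emptying a chain of type $a$ takes $\mu$ flips, where for a drive bit the cell stands in for $u^3$. Since $\mu$ is even, in both directions these flips alternate between $0\to a$ and $a\to0$, starting with the former and ending with the latter. So the one surplus vertex passes from class 0 to class $a$ and back. As $c_0$ is balanced with its surplus in class 0, all path states and side states are balanced.

By (6), a cheaper neighbor is regular up to a permutation. The permutation is the identity, because every anchor group has an unflipped vertex. If a trap were 1 or $P$ were positive, we would have $F\ge B-\Gamma>\Gamma$, and the neighbor would not be cheaper. $\square$

**Theorem 1.** *Fix $k\ge2$. For every sufficiently large $n\equiv1\pmod k$, there are positive $O(n)$-bit weights on the complete graph with $n$ vertices and a starting solution from which iterative improvement with FLIP takes $k^{n-O(\sqrt n\log^3n)}$ iterations. In each iteration there is exactly one improving flip.*

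**Proof.** Take $m=1$ and start from $c_0$. By Lemmas 2 and 4, every step of the path is an improving flip. By Lemmas 3(b) and 4, there is no other. The bound follows from (5). $\square$

Theorems 2 and 3 show that the stronger neighborhoods do not lower the base.

**Theorem 2.** *Fix $k\ge2$. For every sufficiently large $n\equiv1\pmod k$ and every $m$ with $1\le m\le n^{1/7}$, there are positive $O(n)$-bit weights on the complete graph with $n$ vertices and a starting solution from which every sequence of improving $m$-FLIP moves to a local optimum has length at least $k^{n-O(\sqrt n(m\log n)^3)}$.*

**Proof.** The state of $c_0$ lies in $S_1$. By Lemmas 3(a) and 4, after $j$ iterations the state lies in some $S_t$ with $t\le j+1$. If $t<T$, then Lemma 2 provides an improving flip: the next step of the path or, in a side state, lowering the wrong neighbor. So at least $T-1$ iterations are needed, and (5) applies. $\square$

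**Theorem 3.** *Fix $k\ge2$. On the instances of Theorem 1, from the same starting solutions, iterative improvement with VD-FLIP takes $k^{n-O(\sqrt n\log^3n)}$ passes, however ties are broken.*

**Proof.** Let $1\le t\le T-2$. We show that a pass from the first coloring $c$ of stage $t$ returns the first coloring $c^*$ of stage $t+2$. Then there are at least $\lfloor(T-1)/2\rfloor$ improving passes, and the theorem follows from (5).

Stages $t$ and $t+1$ flip the chains of the four distinct nodes $v_{t-1},\dots,v_{t+2}$ and the data of at most one assignment. No vertex is flipped twice. Each of these flips is the only improving one when it is made. So the pass follows the path to $c^*$, with strictly decreasing cost.

In $c^*$, the nodes $v_{t+1}$ and $v_{t+2}$ are full. By Lemma 3(b), the only changes of one cell or chain variable that preserve feasibility are those of $p^\mu_{v_{t+1}}$ and $p^\mu_{v_{t+2}}$. Both have already been flipped in this pass. Every available flip that does not raise a trap therefore falls under (6) or increases $F$ by at least $2B-2\Gamma>B$.

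Raising a trap increases $F$ by exactly $B$. It preserves balance if the trap is some $\tau_a^1$ and the surplus is in class 0, or if it is $\tau_a^2$ and the surplus is in class $a$. Neither $P$ nor $g$ depends on the traps. Hence the pass next raises all traps, in pairs $\tau_a^1,\tau_a^2$. From then on, the vertex of $\tau_a^1$ has color $a$.

A regular coloring with a trap equal to 1 has $F>\Gamma$ and costs more than $c^*$. By (6), a later coloring of the pass can therefore cost at most as much as $c^*$ only if, after a permutation of the colors, it is regular with all traps 0.

For $k\ge3$ this is impossible, because $\tau_1^1$ and $\tau_2^1$ would have the same color. For $k=2$ it requires that every anchor has been flipped. By the choice of $M_2$, the pass flips no anchor until all other vertices have been flipped. So the only candidate is the last coloring of the pass. This is $c$ with its two colors exchanged, which costs more than $c^*$. Thus $c^*$ is the unique cheapest coloring of the pass. $\square$

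Other values of $n$ are covered by adding fewer than $k$ isolated vertices, whose flips affect no cost. Since no improving sequence repeats a coloring, the worst-case number of iterations is $k^{n-o(n)}$ for FLIP, for VD-FLIP, and for $m$-FLIP with $m\le n^{1/7}$. Integer weights of $\Omega(n)$ bits are necessary for this, because the total absolute weight bounds the number of iterations. We do not know whether a loss of order $\sqrt n$ in the exponent is necessary, or whether base $k$ can be reached on graphs of bounded degree.
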